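# When a Constrained Wasserstein GAN Can Perform Empirical PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Suh showed that Wasserstein GAN (WGAN) with a rank-$r$ linear generator performs PCA on centered $d$-dimensional Gaussian data in the population limit. They asked whether a constraint on the discriminator can make it return the empirical PCA solution from $n$ samples. We answer this for constraints given by a fixed class of 1-Lipschitz discriminators. We assume fixed $d$, exact optimization, and a nonsingular covariance with a gap after its $r$th eigenvalue.

A class that returns exactly the empirical PCA solution with probability tending to one, for every such covariance, exists if and only if $d\ge2$. For $r=d$, almost every covariance and large $n$, every class fails with probability at least $\exp(-Cn^{1-2/d})$ if $d\ge3$, at least $n^{-C}$ if $d=2$, and at least a constant if $d=1$. For $d\ge 2$ an explicit class matches these bounds up to the constant in the exponent. When $r=d$, a successful class must generalize more slowly than $n^{-1/2}$, which excludes every fixed ReLU architecture. When $r<d$, a class with $O(d^2)$ parameters suffices.

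## I. Introduction

A Generative Adversarial Network (GAN) [1] fits a generator by minimizing the discrepancy that a class of discriminators can detect. One way to evaluate such a class is to test it on a problem whose solution is known. For Gaussian data and a linear generator, the benchmark is Principal Component Analysis (PCA).

Cho and Suh [3] proved that Wasserstein GAN (WGAN) [2], which uses all 1-Lipschitz discriminators, meets this benchmark in the population limit. They conjectured that with finitely many samples it may return the *empirical* PCA solution. Should that fail, they suggested that a suitable constraint on the discriminator might recover it. We ask how far any such constraint can go. A constraint here is a class of 1-Lipschitz functions that may depend on the data dimension $d$ and the latent dimension $r$, but not on the sample size, the covariance or the generator.

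Our first finding is a lower bound for every class. Let $r=d$, and let $\gamma_n$ be $n^{-1/2}$ plus the expected generalization error of the class. For almost every covariance and large $n$, WGAN misses empirical PCA with probability at least $\exp(-Cn\gamma_n^2)$. So a class that generalizes at the parametric rate fails with probability bounded away from zero. This applies to every fixed ReLU architecture, and to every class when $d=1$.

Our main contribution is that this bound is attained. For $r=d\ge2$, we construct one class that returns exactly the sample covariance, with a failure exponent of optimal order. The construction uses odd discriminators. They vanish in expectation under every linear generator, so their reward comes entirely from overfitting the sample. When $d\ge2$ this reward exceeds the order $n^{-1/2}$, and it can hide the error made by clipping a quadratic function to make it Lipschitz.

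We also treat $r<d$, assuming an eigengap. Here a class with $O(d^2)$ parameters returns exactly the empirical PCA solution with probability $1-O(n^{-d})$. Hence a constraint that succeeds with probability tending to one exists precisely when $d\ge2$. In both constructions the class can be taken to contain all functions with a small enough Lipschitz constant. The objective is then equivalent to the Wasserstein distance for arbitrary data and generators.

**Related work:** The closest result is the quadratic GAN of Feizi *et al.* [4], which returns empirical PCA on every sample. It comes from the second-order Wasserstein distance. Its discriminators are not Lipschitz, and they are coupled to the range of the generator. For the unconstrained second-order distance, [4] shows slow convergence, and Wang and Wei [9] give a sample whose nearest Gaussian does not match its moments. Restricted discriminators [5]–[7] and entropic regularization [8] give generalization guarantees, but these do not establish equality with empirical PCA.

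Bernton *et al.* [10] study the asymptotics of minimum Wasserstein estimators. Full asymptotic efficiency is known for other criteria, including the Hellinger distance [11], distance-constrained likelihood [12] and $f$-divergence GANs [13]. Our lower bounds combine the stability of minimum distance estimators, an idea of Donoho and Liu [14], with a change of measure. Our constructions use Huber-type clipping, the exact penalty principle [21], and the $R_1$-PCA loss of Ding *et al.* [15], which also underlies [3]. The case $r=d=2$ depends on the logarithm in the Ajtai–Komlós–Tusnády theorem [16].

## II. Constrained WGAN Architecture

Fix $1\le r\le d$. The real samples $Y_1,\dots,Y_n$ are i.i.d. with law $P=\mathcal N(0,K)$ and have empirical law $P_n$. Throughout, $K$ is *admissible*: its eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_d>0$, and $\lambda_r>\lambda_{r+1}$ if $r<d$. Put $\hat K=\frac1n\sum_iY_iY_i^T$. The population and empirical PCA solutions $K_r$ and $\hat K_r$ keep the top $r$ eigen-components of $K$ and $\hat K$.

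A generator $G\in\mathbb R^{d\times r}$ maps $X\sim\mathcal N(0,I_r)$ to a sample from $Q_S=\mathcal N(0,S)$, where $S=GG^T$. We therefore optimize over positive semidefinite $S$ of rank at most $r$. We write $\mu f=\int f\,d\mu$, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

Let $\mathsf{Lip}$ be the set of 1-Lipschitz functions on $\mathbb R^d$. A nonempty class $\mathcal F\subset\mathsf{Lip}$ defines the objectives
$$
L_n(S)=\sup_{D\in\mathcal F}(P_n-Q_S)D,\qquad L(S)=\sup_{D\in\mathcal F}(P-Q_S)D .
$$
The choice $\mathcal F=\mathsf{Lip}$ gives the first-order Wasserstein distance $W$. Rescaling $\mathcal F$ does not change the minimizers, so any uniform Lipschitz bound is covered.

We say that $\mathcal F$ *performs population PCA* if $K_r$ is the unique minimizer of $L$. Its *failure probability* is
$$
\delta_n=\Pr\{\hat K_r\text{ is not the unique minimizer of }L_n\}.
$$

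Positive constants $c,C$ may depend on $d,r,K$, but never on $n$. Put
$$
w_n=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}
$$
We use five standard facts.

**(F1)** $cw_n\le\mathbb E\,W(P_n,P)\le Cw_n$. For $K=I$, see [17, (1.4), (1.5) and Theorem 1]. A linear change of variables gives the general case.

**(F2)** For any subclass of $\mathsf{Lip}$, the variable $\sup_f(P_n-P)f$ deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/(2\lambda_1)}$. This is Gaussian concentration [18, Theorem 5.6].

**(F3)** Suppose $\mathbb E|\xi|^k\le\frac12k!\,VB^{k-2}$ for all integers $k\ge2$. Then an average of $n$ independent copies of $\xi$ deviates from its mean by more than $s$ with probability at most $2\exp(-ns^2/(2V+2Bs))$ [18, Section 2.8]. In particular, $\Pr\{\|\hat K-K\|>s\}\le Ce^{-cns^2}$ for $s\le1$.

**(F4)** A family whose subgraphs are jointly semialgebraic in the argument and the parameters is VC-subgraph [19]. Any subfamily with envelope $\|y\|$ therefore satisfies $\mathbb E\sup_f|(P_n-P)f|^q\le C_qn^{-q/2}$ for all $q\ge1$, where $C_q$ also depends on the family [20, Theorems 2.6.7 and 2.14.1].

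**(F5)** For $S$ near $K$ and $0\le s\le3$, differentiating the Gaussian density gives $\int\|y\|^s\,d|Q_S-P|\le C\|S-K\|$. In particular, $W(Q_S,P)\le C\|S-K\|$.

Both constructions use clipped second moments. For $t\ge0$, define
$$
m_t(y)=\frac{yy^T}{\max(1,t^2\|y\|^2)},\qquad e_t(y)=yy^T-m_t(y).
$$
For $t>0$, the matrix $m_t(y)$ is the outer square of the projection of $y$ onto the ball of radius $1/t$. Hence $tm_t$ is 2-Lipschitz. The error $e_t$ vanishes on that ball, and
$$
\|e_t(y)\|\le t^s\|y\|^{2+s}\qquad(s>0).\tag{1}
$$

## III. Limits of Constrained WGAN

We begin with $r=d$, where empirical PCA is the maximum-likelihood estimate $\hat K$. If $Q_SD$ is independent of $S$ for every $D\in\mathcal F$, then $L_n$ is constant and $\delta_n=1$. The following theorem covers all other classes.

**Theorem 1.** *Let $r=d$ and $\mathcal F\subset\mathsf{Lip}$. Suppose that $S\mapsto Q_SD_0$ is nonconstant for some $D_0\in\mathcal F$. Put*
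$$
\gamma_n=n^{-1/2}+\mathbb E\sup_{D\in\mathcal F}|(P_n-P)D| .
$$
*For Lebesgue-almost every $K$ and every $M>0$, there is $C=C(\mathcal F,K,M)$ with the following property. For all large $n$, with probability at least $\exp(-Cn\gamma_n^2)$, no minimizer of $L_n$ lies within $M\gamma_n$ of $\hat K$.*

*Proof.* The proof has two parts:

- (a) we perturb $P$ so that its second moment moves much more than any Lipschitz expectation;
- (b) we show that WGAN fails under the perturbed law, and transfer the failure to $P$.

*Part (a).* The function $g(S)=Q_SD_0$ is continuous on the positive semidefinite cone and real analytic in its interior. As it is nonconstant, its gradient vanishes only on a null set. Fix $K$ with $\Gamma=\nabla g(K)\ne0$. Put $C_0=(8\,\mathbb E\|Y_1\|^4)^{1/2}$, and choose $\beta$ with
$$
\beta\|\Gamma\|^2=17+(M+C_0)\|\Gamma\| .
$$
There is a bounded, compactly supported function $u$ such that
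$$
\int u\,dy=0,\qquad\int yy^Tu\,dy=-\beta\Gamma,\qquad\int\|y\|\,|u|\,dy\le1 .
$$
Indeed, the first two conditions can be met because $1$ and the monomials $y_iy_j$, $i\le j$, are linearly independent on the unit ball. Replacing $u(y)$ by $R^{-d-2}u(y/R)$ preserves them and divides the third integral by $R$.

Let $P'=P+\gamma_nu\,dy$. By (F1), $\gamma_n\to0$. So for large $n$, $P'$ is a probability measure with $P'\le2P$. Its second moment is $K-\beta\gamma_n\Gamma$, and $W(P',P)\le\gamma_n$.

*Part (b).* Draw the sample from $P'$. Coupling each point optimally with a point from $P$ shows that $\sup_{D\in\mathcal F}|(P_n-P)D|$ has expectation at most $2\gamma_n$. By Markov's and Chebyshev's inequalities, each of the conditions
$$
\sup_{D\in\mathcal F}|(P_n-P)D|\le8\gamma_n,\qquad\|\hat K-K+\beta\gamma_n\Gamma\|\le C_0n^{-1/2}
$$
holds with probability at least $3/4$. Let $\mathcal E$ be the event that both hold.

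On $\mathcal E$ we have $L_n(K)\le8\gamma_n$. If $\|S-\hat K\|\le M\gamma_n$, Taylor's formula gives
$$
\begin{aligned}
L_n(S)&\ge(P_n-P)D_0+g(K)-g(S)\\
&\ge-8\gamma_n+\beta\|\Gamma\|^2\gamma_n-(M+C_0)\|\Gamma\|\gamma_n-O(\gamma_n^2)\\
&=9\gamma_n-O(\gamma_n^2).
\end{aligned}
$$
For large $n$, no such $S$ is a minimizer.

Finally, let $\xi$ be the ratio of $u$ to the density of $P$. It is bounded and has mean zero under $P$. By the Cauchy–Schwarz inequality,
$$
\tfrac14\le(P')^{\otimes n}(\mathcal E)^2\le P^{\otimes n}(\mathcal E)\,(1+\gamma_n^2P\xi^2)^n .
$$
Since $n\gamma_n^2\ge1$, this gives $P^{\otimes n}(\mathcal E)\ge\exp(-Cn\gamma_n^2)$. ∎

By (F1), $\gamma_n\le Cw_n$. So when $r=d$, every class satisfies
$$
\delta_n\ge\exp(-Cnw_n^2)\tag{2}
$$
for almost every $K$ and all large $n$, with $C=C(\mathcal F,K)$.

*Remark:* Suppose that $\gamma_n=O(n^{-1/2})$. Then, with probability bounded away from zero, every minimizer is at distance at least $Mn^{-1/2}$ from $\hat K$. Thus WGAN is not even asymptotically equivalent to maximum likelihood. By (F1), this applies to every class in Theorem 1 when $d=1$. By (F4), applied to the functions $D-D(0)$, it also applies in every dimension to uniformly Lipschitz ReLU networks of a fixed architecture, including weight-clipped ones.

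A weaker obstruction holds at every rank.

**Theorem 2.** *Let $1\le r\le d$, and suppose that $\mathcal F\subset\mathsf{Lip}$ performs population PCA at an admissible $K$. Then $\delta_n\ge e^{-o(n)}$.*

*Proof.* Fix $s>0$ and a unit top eigenvector $v$ of $K$. The event $\|Y_n-\sqrt{sn}\,v\|\le1$ has probability at least $\exp(-sn/(2\lambda_1)-O(\sqrt n))$. Conditionally on it, $W(P_n,P)\to0$ and $\hat K_r\to K_r+svv^T$ in probability. Since $|L_n-L|\le W(P_n,P)$ and $L$ is continuous,
$$
L_n(\hat K_r)-L_n(K_r)\to L(K_r+svv^T)-L(K_r)>0 .
$$
Hence $\liminf_n\frac1n\log\delta_n\ge-s/(2\lambda_1)$. Let $s\to0$. ∎

By [3], Theorem 2 applies to $\mathcal F=\mathsf{Lip}$. For large $n$, neither WGAN nor any constrained version that performs population PCA returns empirical PCA almost surely.

## IV. Full-Rank Generators

We now show that (2) is sharp. Let $\mathcal H$ be the set of odd functions in $\mathsf{Lip}$, and put $\alpha=1/d$. Let $\mathcal D$ consist of the functions
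$$
D(y)=(1-t^{1+\alpha})\,h(y)+t\langle A,m_t(y)\rangle,\tag{3}
$$
where $h\in\mathcal H$, $A\in\mathbb R^{d\times d}$ has $\|A\|\le1$, and $t\in\{0,\frac12,\frac14,\frac18,\dots\}$. These functions are 3-Lipschitz. Define
$$
\mathcal F=\tfrac13\Big(\mathcal D\cup\tfrac1{64d}\mathsf{Lip}\Big).
$$
This class is closed under negation and lies between $\frac1{192d}\mathsf{Lip}$ and $\mathsf{Lip}$. It therefore defines a metric equivalent to $W$.

**Theorem 3.** *Let $r=d\ge2$. For every positive definite $K$, this class performs population PCA and satisfies*
$$
\delta_n\le C\exp(-cnw_n^2).
$$

*Proof.* The population claim holds because the objective is a metric. For the sample claim, put $p=\sup_{h\in\mathcal H}P_nh$. We show that:

- (a) $3L_n(S)>p$ for every sample and every $S\ne\hat K$;
- (b) $3L_n(\hat K)=p$ with probability at least $1-C\exp(-cnw_n^2)$.

Every $Q_S$ is symmetric, so $Q_Sh=0$ for $h\in\mathcal H$. Maximizing over $h$ and $A$ gives
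$$
3L_n(S)=\max\Big\{\frac{W(P_n,Q_S)}{64d},\ \ p+\sup_t\,t\big(\|(P_n-Q_S)m_t\|-t^\alpha p\big)\Big\}.\tag{4}
$$

*Part (a).* As $t\to0$, we have $(P_n-Q_S)m_t\to\hat K-S\ne0$, while $t^\alpha p\to0$. So the supremum in (4) is positive.

*Part (b).* The measures $P_n$ and $Q_{\hat K}$ have the same second moment. Hence $(P_n-Q_{\hat K})m_t=-(P_n-Q_{\hat K})e_t$. By (4), it suffices to prove
$$
W(P_n,Q_{\hat K})\le64d\,p,\qquad\|(P_n-Q_{\hat K})e_t\|\le t^\alpha p\quad\text{for all dyadic }t>0 .\tag{5}
$$
Write $\omega=\mathbb E\,W(P_n,P)$. The next lemma says that odd functions account for a fixed fraction of this distance.

**Lemma 1.** $\mathbb E\,p\ge\omega/(16d)$.

*Proof.* See Section IV-A. ∎

Let $\tau>0$ be a small constant, chosen below. By Lemma 1 and (F1)–(F3), the following hold outside an event of probability $C\exp(-cnw_n^2)$:
$$
p\ge\frac{\omega}{32d},\quad W(P_n,P)\le\frac{3\omega}2,\quad\|\hat K-K\|\le\tau\omega,\quad\max_i\|Y_i\|\le\sqrt n .\tag{6}
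$$
For small $\tau$, (F5) gives $W(P_n,Q_{\hat K})\le2\omega$. This proves the first inequality in (5). By (1) and (F5), we also have
$$
t^{-\alpha}\|(P-Q_{\hat K})e_t\|\le C_1\tau\omega,\tag{7}
$$
where $C_1$ does not depend on $t$ or $\tau$.

It remains to control $(P_n-P)e_t$. Put
$$
\xi_t(y)=t^{-\alpha}e_t(y)\,\mathbf 1\{\|y\|\le\sqrt n\}.
$$
This function vanishes identically when $t\le n^{-1/2}$, so only $O(\log n)$ dyadic values of $t$ matter. By (1), for $k\ge2$,
$$
P\|\xi_t\|^k\le n^{\alpha(k-2)/2}\,\mathbb E\|Y_1\|^{2k+2\alpha}\le k!\,C^kn^{\alpha(k-2)/2}.
$$
Apply (F3) to each entry of $\xi_t$, with $V=O(1)$ and $B=O(n^{\alpha/2})$. Since $n^{\alpha/2}\omega\to0$, a union bound gives
$$
\Pr\Big\{\max_t\|(P_n-P)\xi_t\|>\tau\omega\Big\}\le C(\log n)\exp(-cnw_n^2).\tag{8}
$$
Because $d\ge2$, we have $nw_n^2\ge\log n$ for large $n$. The factor $\log n$ can therefore be absorbed by decreasing $c$.

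On (6), the truncation at $\sqrt n$ affects no sample. It changes the expectation under $P$ by at most
$$
\mathbb E\big[\|Y_1\|^{2+\alpha}\mathbf 1\{\|Y_1\|>\sqrt n\}\big]\le Ce^{-cn}\le\tau\omega
$$
for large $n$. So on (6) and outside the event in (8), inequality (7) gives
$$
t^{-\alpha}\|(P_n-Q_{\hat K})e_t\|\le(C_1+2)\tau\omega
$$
for all dyadic $t>0$. Taking $(C_1+2)\tau\le1/(32d)$ proves (5). ∎

### A. Proof of Lemma 1

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. Symmetrization gives
$$
\omega\le\frac2n\,\mathbb E\sup_{f\in\mathsf{Lip},\,f(0)=0}\ \sum_i\sigma_if(Y_i).
$$
For each of the $2d$ signed coordinate vectors $u$, put $\chi_u(y)=(u^Ty)_+^2/\|y\|^2$. These functions sum to one away from the origin, and $\|\nabla\chi_u(y)\|\le1/\|y\|$. Since $|f(y)|\le\|y\|$, the function $f_u=f\chi_u$, extended by $f_u(0)=0$, is 2-Lipschitz. Therefore
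$$
h(y)=\tfrac14\big(f_u(y)-f_u(-y)\big)
$$
belongs to $\mathcal H$, and $f_u(y)=4h(y)\mathbf 1\{u^Ty>0\}$. It follows that
$$
\omega\le\frac8n\sum_u\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(Y_i)\mathbf 1\{u^TY_i>0\}\le\frac{16d}n\,\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(Y_i).
$$
The second step is Jensen's inequality in the signs $\sigma_i$ with $u^TY_i\le0$. Finally, $\sigma_ih(Y_i)=h(\sigma_iY_i)$, and the points $\sigma_iY_i$ are i.i.d. with law $P$. So the right side equals $16d\,\mathbb E\,p$. ∎

## V. Low-Rank Generators

When $r<d$, no generator matches the data, and the discriminator earns a reward of constant order. We use that reward to hide the clipping error. This avoids the need for a large class.

Let $\mathcal P$ be the set of rank-$r$ orthogonal projections. For $\Pi\in\mathcal P$, write $\Pi^\perp=I-\Pi$ and $\phi_\Pi(y)=\|\Pi^\perp y\|$. Fix $\varepsilon=10^{-4}$. Let $\mathcal D_r$ consist of the functions
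$$
D(y)=(1-b^5-t^2)\,\phi_\Pi(y)+b\,v^Ty+\varepsilon g_1(y)+\varepsilon g_2(y),\tag{9}
$$
where
$$
g_1(y)=t\langle A,m_t(\Pi y)\rangle,\qquad g_2(y)=b\langle B,\Pi^\perp m_b(y)\Pi\rangle .
$$
The parameters are $\Pi\in\mathcal P$, scalars $b,t\in[0,\frac12]$, a vector $v$ and matrices $A,B$, with $\|v\|,\|A\|,\|B\|\le1$. There are $O(d^2)$ parameters, and each of $g_1$, $g_2$ and $D$ is 2-Lipschitz.

The term $g_1$ tests the covariance inside a subspace, and $g_2$ tests whether that subspace is invariant under $\hat K$. The linear term detects the sample mean. This makes the optimal $b$ small enough that no sample is clipped, yet large enough for $g_2$ to act as an exact penalty.

**Theorem 4.** *Let $r<d$, and let $\mathcal F$ be any class with*
$$
\mathcal D_r\subset2\mathcal F\subset\mathcal D_r\cup(-\mathcal D_r)\cup\tfrac12\mathsf{Lip}.
$$
*For every admissible $K$, the class $\mathcal F$ performs population PCA and satisfies $\delta_n\le Cn^{-d}$.*

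The smallest such class has $O(d^2)$ parameters. The largest defines a metric between $W/4$ and $W$.

*Proof.* We first prove the population claim and fix a typical event. On that event, we find a number $\ell$ such that:

- (a) $2L_n(\hat K_r)\le\ell$;
- (b) $2L_n(S)>\ell$ for every feasible $S\ne\hat K_r$.

We use the following lemma for both $K$ and $\hat K$.

**Lemma 2.** *Let $\Sigma$ be admissible, with top-$r$ eigenprojection $\Pi_0$. Put $\rho=Q_\Sigma\phi_{\Pi_0}$ and $\nu=Q_\Sigma-Q_{\Sigma_r}$. For $\Pi\in\mathcal P$, put $z=Q_{\Sigma_r}\phi_\Pi$. Then:*

1. *$|\nu f|\le\rho$ for all $f\in\mathsf{Lip}$, and $Q_\Sigma\phi_\Pi>\rho$ unless $\Pi=\Pi_0$;*
2. *$z\ge\sqrt{\lambda_r(\Sigma)/6}\;\|\Pi-\Pi_0\|$;*
3. *every $D$ in (9) with projection $\Pi$ satisfies*
$$
-\rho/2\le\nu D\le(1-b^5-t^2)\rho-\min(\rho,z)/400 .
$$

*Proof.* See Section V-A. ∎

*Population claim.* Take $\Sigma=K$. Items 1 and 3 give $2L(K_r)\le\rho$. For $S\ne K_r$, choose $\Pi\in\mathcal P$ whose range contains that of $S$. If $\Pi\ne\Pi_0$, the choice $b=t=0$ has value $P\phi_\Pi>\rho$. If $\Pi=\Pi_0$, taking $b=0$ and the best $A$ gives the value
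$$
(1-t^2)\rho+\varepsilon t\big(\|K_r-S\|+o(1)\big)\qquad(t\to0).
$$
This exceeds $\rho$ for small $t>0$.

*A typical event.* Put $\eta=n^{-2/5}$, $\bar Y=\frac1n\sum_iY_i$ and $p=\|\bar Y\|$. With probability at least $1-Cn^{-d}$,
$$
\max_i\|Y_i\|\le\log n,\quad\|\hat K-K\|\le\eta,\quad n^{-3/2}\le p\le\eta,\quad W(P_n,P)\le n^{-1/(2d)},\tag{10}
$$
and
$$
|(P_n-P)(\phi_\Pi-\phi_{\Pi'})|\le\eta\|\Pi-\Pi'\|\quad\text{for all }\Pi,\Pi'\in\mathcal P .\tag{11}
$$
Indeed, $\sqrt n\,\bar Y$ has law $P$, whose density is bounded, so $\Pr\{p<n^{-3/2}\}\le Cn^{-d}$. The rest of (10) follows from Gaussian tails and (F1)–(F3). For (11), the functions $(\phi_\Pi-\phi_{\Pi'})/\|\Pi-\Pi'\|$ form a semialgebraic family with envelope $\|y\|$. Apply (F4) with $q=10d$ and Markov's inequality.

From now on, assume (10), (11) and that $n$ is large. Then $\hat K$ is admissible, and its eigenvalues and eigengap are bounded below. Let $\hat\Pi$ be its top-$r$ eigenprojection. Write $\mu=P_n-Q_{\hat K}$, and for $\Pi\in\mathcal P$ write $x=\|\Pi-\hat\Pi\|$. The measure $\mu$ has zero second moment. By (F5),
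$$
\sup_{f\in\mathsf{Lip}}|\mu f|\le Cn^{-1/(2d)},\qquad|\mu(\phi_\Pi-\phi_{\hat\Pi})|\le C\eta x .\tag{12}
$$
Put $\hat\rho=P_n\phi_{\hat\Pi}$, so that $c\le\hat\rho\le C$, and define
$$
\ell=\max_{0\le b\le1/2}\big[(1-b^5)\hat\rho+bp\big]\ge\hat\rho .
$$
The maximizer is $b_*=(p/(5\hat\rho))^{1/4}$. By (10), $cn^{-3/8}\le b_*\le Cn^{-1/10}$. In particular,
$$
\eta=o(b_*),\qquad b_*\le1/\log n .\tag{13}
$$

*Part (a).* Apply Lemma 2 with $\Sigma=\hat K$, so that $P_n-Q_{\hat K_r}=\nu+\mu$ and $\rho+\mu\phi_{\hat\Pi}=\hat\rho$. By items 1 and 3 and by (12), every function in $-\mathcal D_r$ or $\frac12\mathsf{Lip}$ has value at most $\hat\rho/2+o(1)<\ell$.

Now let $D\in\mathcal D_r$. Since $x$ is bounded, item 2 gives $\min(\rho,z)\ge cx$. This absorbs the error $C\eta x$ in (12), and item 3 yields
$$
(P_n-Q_{\hat K_r})D\le(1-b^5-t^2)\hat\rho+bp-cx+|\mu g_1|+|\mu g_2| .\tag{14}
$$

Consider $g_1$. If $t\le1/\log n$, no sample is clipped. Since $\mu$ has zero second moment, (1) gives
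$$
|\mu g_1|\le t\,Q_{\hat K}\|e_t(\Pi\,\cdot)\|\le Ct^3 .
$$
If $t>1/\log n$, then $|\mu g_1|\le Cn^{-1/(2d)}$ by (12). In both cases $|\mu g_1|\le t^2\hat\rho$.

Consider $g_2$. If $b>1/\log n$, then $bp+|\mu g_2|\le b^5\hat\rho$ by (10) and (12). So (14) is at most $\hat\rho\le\ell$.

If $b\le1/\log n$, no sample is clipped, and $\mu m_b=Q_{\hat K}e_b=:E$. The law $Q_{\hat K}$ is invariant under the reflection $2\hat\Pi-I$, so $\hat\Pi^\perp E\hat\Pi=0$. Since $\|E\|\le C$,
$$
|\mu g_2|\le b\,\|\Pi^\perp E\Pi\|\le2b\|E\|x\le Cx/\log n .
$$
The term $-cx$ absorbs this, and (14) is at most $(1-b^5)\hat\rho+bp\le\ell$.

*Part (b).* Let $S\ne\hat K_r$, and choose $\Pi\in\mathcal P$ whose range contains that of $S$. Then $Q_S\phi_\Pi=Q_Sg_2=0$. Take $b=b_*$ and $v=\bar Y/p$.

If $\Pi=\hat\Pi$, take $B=0$ and the best $A$. The resulting value is
$$
\ell-t^2\hat\rho+\varepsilon t\big(\|\hat K_r-S\|+o(1)\big)\qquad(t\to0),
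$$
which exceeds $\ell$ for small $t>0$.

If $\Pi\ne\hat\Pi$, take $t=0$ and the best $B$. By (13), $P_nm_{b_*}=\hat K$. Hence (12) gives
$$
2L_n(S)-\ell\ge(1-b_*^5)\,Q_{\hat K}(\phi_\Pi-\phi_{\hat\Pi})-C\eta x+\varepsilon b_*\|\Pi^\perp\hat K\Pi\| .\tag{15}
$$
The first term is nonnegative by item 1. When $x>1$, it is at least a positive constant. This follows from item 1 for $K$, compactness of $\mathcal P$, and $\|\hat K-K\|\le\eta$. So (15) is positive in that case.

Suppose that $0<x\le1$. Let $\theta_1,\dots,\theta_r$ be the principal angles between the ranges of $\Pi$ and $\hat\Pi$. Then $x^2=2\sum_i\sin^2\theta_i$, so every $\cos^2\theta_i\ge1/2$, and
$$
\|\hat\Pi\,\Pi\,\hat\Pi^\perp\|^2=\sum_i\sin^2\theta_i\cos^2\theta_i\ge x^2/4 .
$$
In an eigenbasis of $\hat K$, with eigenvalues $\hat\lambda_i$,
$$
2\|\Pi^\perp\hat K\Pi\|^2=\|\hat K\Pi-\Pi\hat K\|^2=\sum_{i,j}(\hat\lambda_i-\hat\lambda_j)^2\Pi_{ij}^2\ge\tfrac12(\hat\lambda_r-\hat\lambda_{r+1})^2x^2 .
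$$
Thus the right side of (15) is at least $(cb_*-C\eta)x$, which is positive by (13). ∎

### A. Proof of Lemma 2

Let $Z\sim Q_{\Sigma_r}$ and $N\sim Q_{\Sigma-\Sigma_r}$ be independent. Then
$$
\nu f=\mathbb E[f(Z+N)-f(Z)],\qquad\rho=\mathbb E\|N\|,\qquad z=\mathbb E\|\Pi^\perp Z\| .
$$
Every centered Gaussian vector $U$ satisfies $\mathbb E\|U\|^4\le3(\mathbb E\|U\|^2)^2$. Hölder's inequality and the Paley–Zygmund inequality therefore give
$$
\mathbb E\|U\|^2\le3(\mathbb E\|U\|)^2,\qquad\Pr\{\|U\|\ge\tfrac12\mathbb E\|U\|\}\ge\tfrac3{16}.\tag{16}
$$

*Item 1.* The bound on $\nu f$ is immediate. The second assertion is the subspace part of the theorem in [3], and we include a short proof. Let $a_1\ge\dots\ge a_{d-r}$ be the eigenvalues of $\Sigma$ compressed to the range of $\Pi^\perp$. Then $Q_\Sigma\phi_\Pi=\mathbb E(\sum_ia_i\zeta_i^2)^{1/2}$ for independent standard normal $\zeta_i$. Interlacing gives $a_i\ge\lambda_{r+i}(\Sigma)$, so $Q_\Sigma\phi_\Pi\ge\rho$. Equality forces $\operatorname{tr}(\Pi\Sigma)=\sum_{i\le r}\lambda_i(\Sigma)$, and the eigengap then forces $\Pi=\Pi_0$.

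*Item 2.* We have $\|\Pi^\perp\Pi_0\|^2=\|\Pi\Pi_0^\perp\|^2=\frac12\|\Pi-\Pi_0\|^2$. By (16),
$$
3z^2\ge\mathbb E\|\Pi^\perp Z\|^2\ge\tfrac12\lambda_r(\Sigma)\|\Pi-\Pi_0\|^2\ge\mathbb E\|\Pi N\|^2 .
$$
This proves item 2, and also
$$
\mathbb E\|\Pi N\|\le2z .\tag{17}
$$

*Item 3.* Put $\Delta=\min(\rho,z)$, $U=\Pi^\perp Z$, $V=\Pi^\perp N$ and $z'=\mathbb E\|V\|\le\rho$. Then
$$
\begin{aligned}
\mathbb E\|U+V\|&\overset{(a)}\le\mathbb E\sqrt{\|U\|^2+\|V\|^2}\\
&\overset{(b)}\le z+z'-\tfrac12\mathbb E\min(\|U\|,\|V\|)\\
&\overset{(c)}\le z+z'-\tfrac1{120}\min(z,z').
\end{aligned}
$$
Step $(a)$ averages over the sign of $V$ and uses concavity of the square root. Step $(b)$ uses $\sqrt{s^2+u^2}\le s+u/2$ for $s\ge u\ge0$. Step $(c)$ uses independence, (16) and $\frac14(\frac3{16})^2>\frac1{120}$.

The function $s\mapsto s-\min(z,s)/120$ is increasing. Also $\mathbb E\|U+V\|\ge z$ by Jensen's inequality. Hence
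$$
0\le\nu\phi_\Pi\le\rho-\Delta/120 .\tag{18}
$$

The function $g_1$ is a 2-Lipschitz function of $\Pi y$. By (17), $|\nu g_1|\le2\,\mathbb E\|\Pi N\|\le4z$.

The function $g_2$ changes sign under the reflection $R=2\Pi-I$. It therefore vanishes on the range of $\Pi$, which gives $|\mathbb Eg_2(Z)|\le2z$. Since $Z-N$ and $Z+N$ have the same law,
$$
2\,\mathbb Eg_2(Z+N)=\mathbb E\big[g_2(Z+N)-g_2(R(Z-N))\big].
$$
The two arguments differ by $2\Pi^\perp Z+2\Pi N$. By (17), $|\mathbb Eg_2(Z+N)|\le6z$, so $|\nu g_2|\le8z$.

Both $|\nu g_1|$ and $|\nu g_2|$ are also at most $2\rho$. Thus $|\nu g_1|+|\nu g_2|\le16\Delta$. The linear term in (9) has zero integral under $\nu$, and $1-b^5-t^2\ge\frac12$. Together with (18), this gives
$$
-16\varepsilon\rho\le\nu D\le(1-b^5-t^2)\rho-\big(\tfrac1{240}-16\varepsilon\big)\Delta .
$$
Item 3 follows because $\frac1{240}-16\varepsilon>\frac1{400}$. ∎

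## VI. Discussion

For $r=d$, a small discriminator class helps generalization but prevents exact recovery. By Theorem 1, $\delta_n\to0$ requires $\sqrt n\,\gamma_n\to\infty$ for almost every $K$. This is consistent with the vanishing gap to empirical PCA observed in [3], because the gap that Theorem 1 forces on a fixed network has order $n^{-1/2}$.

The results concern global minimizers, with the expectation over the generator computed exactly. They make no claim about training algorithms or about the dependence of the constants on $d$. The lower bounds do not cover soft gradient penalties, or classes that change with $n$ or with the generator.

For $r<d$, we have not determined the optimal failure probability. Among classes that perform population PCA, it lies between the lower bound $e^{-o(n)}$ of Theorem 2 and the upper bound $O(n^{-d})$ of Theorem 4.

## VII. Conclusion

A fixed Lipschitz constraint can make WGAN return exactly the empirical PCA solution, with probability tending to one for every admissible Gaussian covariance, if and only if $d\ge2$. For full-rank generators, the optimal failure exponent has order $n(\mathbb E\,W(P_n,P))^2$ at almost every covariance. Three questions remain: (1) the optimal exponent when $r<d$; (2) whether the construction extends to generators with an unknown mean; and (3) whether gradient methods can reach these minimizers.
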